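# On the Limits of Ignorability: A Sharp Threshold for IV Regression When Missingness of the Regressor Depends on the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** An endogenous regressor is often missing for reasons related to the outcome. We ask when its coefficient can be estimated without modelling the missingness. We consider a linear model with one relevant instrument, errors independent of the instrument, and bounded coefficients and fourth error moments. The response probability is an arbitrary unknown function of the outcome, and the missing fraction is below $\bar p$. Let $\alpha$ be the mass of the absolutely continuous part of the instrument's distribution. If $\alpha<\bar p$, no estimator is uniformly consistent. If $\alpha>\bar p$, a uniformly consistent estimator exists, and the minimax rate is $n^{-1/2}$ when that part has an almost everywhere continuous density. This requires neither overlap nor smoothness of the response probability or the error distribution. We also settle the case $\alpha=\bar p$.

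## 1 Introduction

Whether a regressor is recorded can depend on the outcome. Exposure may be measured mainly for patients with severe symptoms, or schooling verified only for high earners. The outcome is observed, so such missingness is ignorable.

Farbmacher and Kann (2019), following McDonough and Millimet (2017), study two-stage least squares (2SLS) after regression imputation of an endogenous regressor. They derive a root-$n$ normal limit and a variance estimator. Their stated conditions on the missing data are ignorability and a missing fraction below one. When missingness depends on the outcome, however, their estimator can be inconsistent (Section 2.3). We determine when any estimator can restore a uniform root-$n$ guarantee.

The usual remedies are weighting and augmentation (Robins et al., 1994; Wooldridge, 2007; Graham, 2011). Cosma et al. (2026) develop efficient estimation for conditional moment models with missing endogenous variables. Such methods rely on overlap and on estimating the response probability or a conditional mean. Robins and Ritov (1997) show that, without restrictions on these functions, uniformly consistent estimation under ignorability is generally impossible; see also Aronow et al. (2021). Higher-order methods weaken the smoothness required but do not remove it (Liu et al., 2017).

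We show that a continuous instrument can replace both smoothness and overlap. Suppose the errors are independent of a relevant instrument, coefficients and error moments are bounded, and missingness depends on the outcome alone. With a scalar instrument, uniform consistency is possible if its absolutely continuous mass exceeds the bound on the missing fraction, and impossible if it is smaller. Above this threshold the minimax rate is root-$n$ whenever the density is continuous almost everywhere. For example, a normal instrument gives the root-$n$ rate even if the regressor is observed only when the outcome falls in an unknown Borel set of probability one half.

A discrete instrument gives the opposite conclusion, however many values it takes. If it is bounded, uniform consistency fails even under overlap, where the coefficient is identified.

Several ingredients have precedents. Our lower bound uses the familiar device of resampling from a large random support (e.g., Barber, 2020), and it hides information in a continuous variable in the spirit of Shah and Peters (2020). Our estimator is a form of pairwise differencing (Ahn and Powell, 1993; Honoré and Powell, 1994). It exploits the smoothing effect of convolution, as root-$n$ density estimators for sums do (Schick and Wefelmeyer, 2004). The exclusion of the instrument from the selection equation appears in D'Haultfoeuille (2010), where the outcome is the missing variable. To our knowledge, the threshold and the root-$n$ guarantee without smoothness or overlap are new.

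Section 2 introduces the model. Section 3 gives the threshold, the lower bound and the estimator. Section 4 gives an example with bounded error densities, and Section 5 concludes.

## 2 Setup

### 2.1 Model

Let
$$y_i=x_i\beta+u_i,\qquad x_i=Z_i'\pi+v_i .$$
The reduced form is $y_i=Z_i'\gamma+w_i$, with $\gamma=\pi\beta$ and $w_i=u_i+v_i\beta$. The instruments have distribution $\mu$ on $\mathbb R^L$, with finite fourth moments and a nonsingular covariance matrix. Fix $M\ge200$. This numerical value only ensures that our examples belong to the model.

**IV 1.** Observations are i.i.d., and $(u_i,v_i)$ is independent of $Z_i$.

**IV 2.** $|\beta|\le M$, $\;1/M\le|\pi|\le M$, and $E[u_i^4+v_i^4]<M$.

The errors need not have densities. Their means are free and serve as intercepts.

### 2.2 Missing data

We observe $(y_i,Z_i,R_i,R_ix_i)$, where $R_i=1$ marks a complete observation. Fix $\bar p\in(0,1)$.

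**IV 3.** $P(R_i=1\mid x_i,y_i,Z_i)=q(y_i)$ for an unknown Borel function $q:\mathbb R\to[0,1]$.

**IV 4.** $P(R_i=0)<\bar p$.

IV 3 is a special case of ignorability. We say that *overlap* holds if $q\ge\underline q$ for a constant $\underline q\in(0,1)$. We do not assume it unless stated.

Let $\mathcal P(\mu)$ be the set of laws that satisfy IV 1–4 with $Z_i\sim\mu$. The minimax risk is
$$r_n(\mu)=\inf_{\hat\beta}\ \sup_{P\in\mathcal P(\mu)}E_P|\hat\beta-\beta| .$$
Estimators may be randomized and may depend on $\mu$, $M$ and $\bar p$. Since $\beta$ is bounded, a uniformly consistent estimator exists exactly when $r_n(\mu)\to0$. We write $\phi$ for the standard normal density.

### 2.3 Regression imputation

With one instrument and an intercept, 2SLS after regression imputation equals $\hat\beta_{RI}=\hat\gamma/\hat\pi_{CC}$. Here $\hat\gamma$ is the full-sample reduced-form slope and $\hat\pi_{CC}$ is the complete-case first-stage slope.

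Let $Z\sim N(0,1)$ and $u,v\sim N(0,1/2)$ be independent, let $\beta=\pi=1$, and observe $x$ when $y>0$. Then $E[x\mid y,Z]=(y+Z)/2$. Let $k\approx0.363$ be the variance of a standard normal variable truncated at zero. The complete-case slope of $y$ on $Z$ is $2k/(1+k)$, so
$$\hat\beta_{RI}\xrightarrow{p}\frac{2(1+k)}{1+3k}\approx1.30 .$$
Ignorability, read to include dependence on the outcome, therefore does not make regression imputation consistent.

## 3 Estimation and Inference

Every distribution on the line is the sum of an absolutely continuous part and a singular part. The singular part contains all mass points.

**Proposition 1.** *Let $L=1$, and let $\alpha$ be the mass of the absolutely continuous part of $\mu$.*

*(a) If $\alpha<\bar p$, then $\inf_n r_n(\mu)>0$.*

*(b) If $\alpha>\bar p$, then $r_n(\mu)\to0$. If the absolutely continuous part also has a density that is continuous Lebesgue almost everywhere, then $r_n(\mu)\asymp n^{-1/2}$.*

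*(c) If $\alpha=\bar p$, then $r_n(\mu)\to0$ if and only if the singular part is not a single mass point.*

*(d) Suppose $\mu$ has bounded support and overlap, with a fixed $\underline q$, is added to IV 1–4. Then the minimax risk tends to zero if and only if $\alpha>0$. If $\alpha>0$ and the density is continuous almost everywhere, the risk is of exact order $n^{-1/2}$.*

*Proof.* See Appendix A.1.

The next result explains the threshold. On the singular part of the instrument, ignorable missingness can imitate nonignorable missingness. It holds for any $L$.

**Proposition 2.** *Let $P^*$ satisfy IV 1, 2 and 4, with $Z\sim\mu$, $\beta\ne0$, and $w$ having a density. Suppose*
$$P^*(R=1\mid x,y,Z)=q^*(u,v,Z'\pi).$$
*Suppose also that $q^*$ equals a Borel function $q_0(y)$ whenever $Z'\pi$ lies outside some Borel set $N$ of Lebesgue measure zero. Then, for every $n$ and every bounded statistic $\tau$,*
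$$E_{P^*}\tau\le\sup E_P\tau, \tag{1}$$
*where the supremum is over the laws in $\mathcal P(\mu)$ that have the same $\beta$ and $\pi$ as $P^*$.*

*If $q^*,q_0\ge\underline q$, the supremum can be limited to laws with $q\ge\underline q$. If IV 3 is relaxed to allow a response probability $q(y,Z)$, then (1) holds for every $q^*(u,v,Z)$.*

*Proof.* See Appendix A.2.

If $Z'\pi$ is discrete, take $N$ to be its set of values. The restriction involving $q_0$ is then void. Any coverage or risk guarantee over $\mathcal P(\mu)$ automatically extends to the laws $P^*$, under which missingness may depend on the missing value itself.

The last sentence of Proposition 2 is a version of the Robins–Ritov phenomenon. With the construction in Appendix A.1(a), it rules out uniform consistency for every scalar instrument once missingness may depend freely on $(y,Z)$. Some restriction such as IV 3 is therefore needed.

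The lower bound affects inference even when the data are in fact missing completely at random (MCAR).

**Corollary 1.** *Let $P_0$ satisfy IV 1, with $\beta\neq0$, $\pi\neq0$, nondegenerate bivariate normal errors, and MCAR with missing probability $p\in(0,\bar p)$. Suppose $Z'\pi$ has a singular distribution on an interval of length $D$. Let $\sigma^2=\operatorname{Var}(v\mid w)$, and fix $\Delta\ne1$ with*
$$|\Delta|\le\frac{p}{1-p}\,\frac{\sigma}{D\,\phi(0)} .$$
*If $M$ is large enough, then for every $n$, any confidence set of level $1-\eta$ over $\mathcal P(\mu)$ contains $\beta/(1-\Delta)$ with $P_0$-probability at least $1-\eta$.*

*Proof.* See Appendix A.3.

The odds $p/(1-p)$ enter the asymptotic variance in Corollary 1 of Farbmacher and Kann (2019). Here they govern a width that does not shrink with $n$. Take a binary instrument, $\pi=\sigma=1$ and $p=0.1$. The confidence set must then cover each value between $0.79\beta$ and $1.38\beta$ with probability at least $1-\eta$.

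We now turn to estimation. Let $\tilde Z$ be an independent copy of $Z$. A unit that received $\tilde Z$ in place of $Z$ would have outcome $y+(\tilde Z-Z)'\gamma$. Under IV 1 and IV 3,
$$E\big[R\;q\big(y+(\tilde Z-Z)'\gamma\big)\,(Z-\tilde Z)\arctan(x-Z'\pi)\big]=0, \tag{2}$$
because exchanging $Z$ and $\tilde Z$ reverses the sign of the expectation. This moment does not divide by $q$. It also involves $q$ only through averages over $\tilde Z$. When the instrument has a regular density, these averages can be estimated accurately however irregular $q$ is.

To isolate the continuous part, let $\kappa:\mathbb R^L\to[0,1]$ be a known function such that
$$\kappa(z)\,\mu(dz)=h(z)\,dz,\qquad h\le D,\qquad h(z)=0\ \text{ for }|z|>D,\qquad E[R\kappa(Z)]\ge c_0>0. \tag{3}$$
Choose $T$, using only $M$, $D$ and $c_0$, so that $P(|y|>T\mid Z=z)\le c_0/2$ for $|z|\le D$. The estimator has four steps.

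1. Retain observation $i$ with probability $\kappa(Z_i)$. Reset $R_i$ to zero if $|y_i|>T$. Split the retained observations into four groups $I_1,\dots,I_4$ of equal size $m$, dropping at most three. If $m=0$, set $\hat\beta=0$.

2. On $I_1$, regress $y$ on a constant and $Z$. Let $\hat\gamma$ be the slope projected onto the ball of radius $M^2$, or zero if the slope is undefined.

3. Divide the line into bins of width $b=n^{-1/2}$. On $I_2$, let $\hat q(y)$ be the mean of $R_i$ over the observations whose outcome lies in the bin of $y$, or zero if there are none.

4. For $i\in I_4$, set
$$\hat a_i=\frac1m\sum_{j\in I_3}(Z_i-Z_j)\,\hat q\big(y_i+(Z_j-Z_i)'\hat\gamma\big),\qquad \hat S(t)=\frac1m\sum_{i\in I_4}R_i\hat a_i\arctan(x_i-Z_i't).$$
Let $\hat\pi$ minimize $|\hat S(t)|$ over $1/M\le|t|\le M$. Let $\hat\beta$ be $\hat\pi'\hat\gamma/|\hat\pi|^2$, truncated to $[-M,M]$.

The risk depends on the regularity of $h$ through
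$$\omega(t)=\inf_{h^\circ}\Big\{\|h-h^\circ\|_1+t\big(\|h^\circ\|_1+\|\nabla h^\circ\|_1\big)\Big\},$$
where $h^\circ$ ranges over $C^1$ functions supported in the ball of radius $D+1$. Smooth functions are dense in $L^1$, so $\omega(t)\to0$ as $t\to0$. If $h$ has finite total variation $\operatorname{TV}(h)$, mollification gives $\omega(t)\le t(1+\operatorname{TV}(h))$.

**Proposition 3.** *Under IV 1–3 and (3), for any $L$ and $n$,*
$$E|\hat\beta-\beta|\le C\,\omega(n^{-1/2}),$$
*where $C$ depends only on $L$, $M$, $D$ and $c_0$. In particular, the risk is $O(n^{-1/2})$ if $h$ has bounded variation.*

*Proof.* See Appendix A.4.

Suppose $Z$ has a bounded density of bounded variation, such as a normal, uniform or exponential density. Under IV 4, one can take $\kappa$ to be the indicator of any ball with probability above $\bar p$. The estimator then needs no further knowledge of $\mu$. Markov's inequality turns the risk bound into conservative confidence intervals of length $O(n^{-1/2})$ that are valid uniformly.

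## 4 An Example with Bounded Error Densities

The proof of Proposition 2 uses discrete error distributions. For discrete instruments on a bounded interval, the obstruction persists with bounded error densities and normal reduced-form errors. Let $\ell$ be the standard logistic density.

**Proposition 4.** *Let $\mu$ be a discrete distribution on $[0,1]$. Choose $p\in(0,\bar p)$, $\lambda\in(0,1)$ and $\Delta>0$ with $(1-p)(1+\lambda)\le1$ and $\Delta e^\Delta\le\lambda$. Let $P_0$ satisfy IV 1 with $\beta=\pi=1$, independent $w\sim\phi$ and $v\sim\ell$, and MCAR with missing probability $p$.*

*Then there are laws $P_k\in\mathcal P(\mu)$ with $\beta=1/(1+\Delta)$ such that:*

*(i) $(y,Z)$ has the same distribution as under $P_0$;*

*(ii) $q$ takes only the two values $(1-p)(1\pm\lambda)$;*

*(iii) the density of $(w,v)$ lies between $1/2$ and $3/2$ times $\phi(w)\{\ell(v)+\ell(v+\Delta)\}/2$;*

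*(iv) $E_{P_k}\tau\to E_{P_0}\tau$ as $k\to\infty$, for every $n$ and every bounded statistic $\tau$.*

*Proof.* See Appendix A.5.

For instance, let $\bar p>p=1/2$, $\lambda=0.9$ and $\Delta=0.5$. Response probabilities are then $0.05$ or $0.95$, and inverse probability weighting identifies $\beta$ under every $P_k$. Yet no test of $\beta=2/3$ has power above its size at $P_0$, where $\beta=1$. This gap depends neither on $n$ nor on the number of values the instrument takes.

## 5 Conclusion

We studied a linear model with independent errors, bounded coefficients and error moments, and missingness that depends on the outcome alone. With a scalar instrument, uniform consistency is decided by comparing its absolutely continuous mass with the bound on the missing fraction. Above the threshold, an almost everywhere continuous density gives the root-$n$ rate without overlap or a model for the missingness. Below it, uniform consistency requires further restrictions.

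We have not determined the optimal asymptotic variance, nor the exact rate for densities that are merely measurable or at $\alpha=\bar p$. For singular instruments without mass points, our lower bound uses error distributions that have no density.

## A Appendix

### A.1 Proof of Proposition 1

We use Propositions 2 and 3, whose proofs do not rely on this one. Estimators may be assumed to take values in $[-M,M]$. Recall that $|\ell'|\le\ell$, so $e^{-|s|}\le\ell(v+s)/\ell(v)\le e^{|s|}$.

**Part (a).** The singular part has mass above $1-\bar p$. Hence there is a compact Lebesgue-null set $B\subset[-D,D]$ with $\mu(B)>1-\bar p$. Choose $\Delta\in(0,1)$ with $e^{-\Delta D}\mu(B)>1-\bar p$, and put $\Delta_0=0$ and $\Delta_1=\Delta$.

For $j=0,1$, define $P_j^*$ as follows. Let $w\sim\phi$, $v\sim\ell$ and $Z$ be independent, and set
$$\pi_j=1+\Delta_j,\qquad\beta_j=1/\pi_j,\qquad u=w-\beta_jv,\qquad q^*=e^{-\Delta D}\,1_B(Z)\,\frac{\ell(v+\Delta_jZ)}{\ell(v)}\le1 .$$
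Given $Z=z$, the complete and incomplete observations have sub-densities
$$e^{-\Delta D}1_B(z)\,\phi(y-z)\,\ell(x-z)\qquad\text{and}\qquad\big(1-e^{-\Delta D}1_B(z)\big)\phi(y-z).$$
Neither depends on $j$, so the observed data have the same law under $P_0^*$ and $P_1^*$.

Both laws satisfy IV 4. They satisfy IV 2 because $E[u^4+v^4]<114$. Apply Proposition 2 to $\tau=|\hat\beta-\beta_j|$, with $N=\pi_jB$ and $q_0=0$. It gives
$$\sup_{P\in\mathcal P(\mu)}E_P|\hat\beta-\beta|\ \ge\ \max_jE_{P^*_j}|\hat\beta-\beta_j|\ \ge\ (\beta_0-\beta_1)/2$$
for every $n$.

**Part (b).** Let $f$ be the density of the absolutely continuous part, and let $N$ be a Lebesgue-null set carrying the singular part. Choose a bounded, compactly supported $h$ with $0\le h\le f$ and $\int h>\bar p$. Set $\kappa=h/f$ on $\{f>0\}\setminus N$, and $\kappa=0$ elsewhere. Then $E[R\kappa(Z)]\ge\int h-\bar p>0$, and Proposition 3 gives $r_n\to0$.

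If $f$ is continuous almost everywhere, it agrees almost everywhere with its lower semicontinuous envelope. That envelope is an increasing limit of nonnegative, smooth, compactly supported functions. We may therefore take $h$ smooth, which gives $r_n=O(n^{-1/2})$.

For the matching lower bound, take $q\equiv1$, $\pi=1$, independent standard normal $u$ and $v$, and $\beta\in\{0,n^{-1/2}\}$. The Kullback–Leibler divergence between the two sample laws is $E[x^2]/2$. Le Cam's two-point bound gives $r_n\ge cn^{-1/2}$.

**Part (c).** First suppose that the singular part is a mass point at $z_0$. Take $w,\pi_j,\beta_j$ as in (a), with $\Delta$ small enough for IV 2 to hold. Let $v+\Delta_jz_0\sim\ell$, independently of $(w,Z)$. Let the response probability be one at $Z=z_0$ and $\delta>0$ elsewhere.

The missing probability is $\bar p(1-\delta)<\bar p$. The two observed laws agree outside the event $\{R=1,Z\ne z_0\}$, so the sample laws are within $n\delta$ in total variation. Apply Proposition 2 with $q_0=\delta$, and let $\delta\to0$. This gives $r_n\ge(\beta_0-\beta_1)/2$.

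Now suppose that the singular part is not a single mass point. Let $\rho=P(R=1,Z\notin N)$. Since $\mu(N^c)=\bar p$, IV 4 implies $P(R=0,Z\in N)<\rho$. Fix $\varepsilon>0$ and consider two estimators.

For the first, choose $\kappa$ as in (b), but with $\int h>\bar p-\varepsilon/2$. If $\rho\ge\varepsilon$, then $E[R\kappa(Z)]\ge\varepsilon/2$. The risk of the estimator in Proposition 3 thus tends to zero uniformly over these laws.

For the second, fix bounded sets $B_1,B_2\subset N$ of positive mass on which $Z$ has different conditional means. These sets do not depend on $\varepsilon$. Form the Wald ratio from the sample means of $y$ and of $Rx$ on the two sets, truncated to $[-M,M]$. If $\rho\le3\varepsilon$, the Cauchy–Schwarz inequality gives $|E[(1-R)x1_{B_j}(Z)]|\le C\sqrt\varepsilon$. Since $|\pi|\ge1/M$, the risk is at most $C\sqrt\varepsilon+o(1)$, uniformly over these laws.

Use the first estimator when the sample analogue of $\rho$ exceeds $2\varepsilon$, and the second otherwise. If $\rho\in[\varepsilon,3\varepsilon]$, both risk bounds apply. Otherwise the appropriate estimator is chosen with probability tending to one uniformly. Hence $\limsup r_n\le C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary.

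**Part (d).** If $\alpha>0$, argue as in (b) with any nonzero $h$, using $E[R\kappa(Z)]\ge\underline q\int h$.

If $\alpha=0$, repeat (a) with a null Borel set $B\subset[-D,D]$ of full $\mu$-measure. Put $q^*=q_0=1$ off $B$. For small $\Delta$ we have $q^*\ge e^{-2\Delta D}\ge\underline q$, so the overlap version of Proposition 2 applies. ∎

### A.2 Proof of Proposition 2

Draw $(u_k,v_k)$, $k=1,\dots,J$, independently from the error distribution of $P^*$, and put $w_k=u_k+\beta v_k$. Given these points, define a law $P_J$ as follows:

- draw $Z\sim\mu$;
- independently pick one of the $J$ error pairs uniformly at random;
- generate $(x,y)$ with the coefficients of $P^*$;
- set $R=1$ with probability $q^*(u,v,Z'\pi)$.

Then $P_J$ satisfies IV 1. By the law of large numbers, it satisfies IV 2 and IV 4 with probability tending to one as $J\to\infty$.

We claim that $P_J$ satisfies IV 3 almost surely. Let $A_k=w_k+\beta N$. For $l\ne k$, the variable $w_l$ has a density and is independent of $(w_k,Z)$. Therefore
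$$\Pr(w_k+\beta Z'\pi\in A_l)=\Pr(w_l\in w_k+\beta Z'\pi-\beta N)=0 .$$
By Fubini's theorem, for almost every draw of the $J$ points, an observation with error pair $k$ almost surely has $y\notin A_l$ for all $l\ne k$. It has $y\in A_k$ exactly when $Z'\pi\in N$.

Define $q(y)=q^*(u_k,v_k,(y-w_k)/\beta)$ if $k$ is the smallest index with $y\in A_k$. Define $q(y)=q_0(y)$ if there is no such index. This function is Borel, and $q(y)=q^*(u,v,Z'\pi)$ holds $P_J$-almost surely. The claim follows. Any common lower bound on $q^*$ and $q_0$ is also a lower bound on $q$.

Now draw $n$ observations from $P_J$. The selected indices are distinct with probability at least $1-n^2/(2J)$. Conditional on distinct indices, and averaging over the $J$ points, the sample is exactly an i.i.d. sample from $P^*$. Hence
$$\big|E[E_{P_J}\tau]-E_{P^*}\tau\big|\le\|\tau\|_\infty\,n^2/J .$$
With probability tending to one, $P_J$ belongs to the set over which the supremum in (1) is taken. Letting $J\to\infty$ proves (1).

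For the last assertion, note that the $w_k$ are almost surely distinct. Thus $y-Z'\gamma$ determines the error pair, and any $q^*(u,v,Z)$ is a function of $(y,Z)$ under $P_J$. The rest of the argument is unchanged. ∎

### A.3 Proof of Corollary 1

We use an envelope construction of the kind found in the partial identification literature (e.g., Kitagawa, 2021). Under $P_0$, write $v=e(w)+\epsilon$. Here $e$ is affine, and $\epsilon$ is independent of $w$ with the $N(0,\sigma^2)$ density $f$. Let $I$ be the interval containing $Z'\pi$, and define
$$f^*(t)=c^{-1}\sup_{s\in I}f(t-\Delta s),\qquad c=1+|\Delta|Df(0)\le\frac1{1-p}.$$
Since $f$ is unimodal, $f^*$ is a density.

Define $P^*$ by keeping the law of $(y,Z)$ and setting $x=(1-\Delta)Z'\pi+e(w)+\epsilon^*$, where $\epsilon^*\sim f^*$ is independent of $(w,Z)$. Its coefficients are $\pi^*=(1-\Delta)\pi$ and $\beta^*=\beta/(1-\Delta)$. Let
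$$q^*=(1-p)\,\frac{f(\epsilon^*-\Delta Z'\pi)}{f^*(\epsilon^*)}\le(1-p)c\le1 .$$
Then $P^*(R=1\mid y,Z)=1-p$. Given $(y,Z)$ and $R=1$, the variable $\epsilon^*-\Delta Z'\pi$ has density $f$. The observed data therefore have the same law as under $P_0$.

For large $M$, the law $P^*$ satisfies IV 2. Apply Proposition 2, with $N$ carrying the distribution of $Z'\pi^*$, to the indicator that the confidence set misses $\beta^*$. ∎

### A.4 Proof of Proposition 3

Constants $c,C>0$ depend only on $L,M,D,c_0$. The function $\omega$ is nonnegative, increasing and concave. It satisfies
$$\omega(t)\ge c_0\min(1,t),\qquad\omega(st)\le\max(1,s)\,\omega(t). \tag{4}$$

Fewer than $c_0n/2$ observations are retained with probability at most $C/n$. The loss is bounded, so we may assume that $n$ is large and condition on a retained sample size of at least $c_0n/2$. Thus $m\ge cn$.

The retained observations are i.i.d. and satisfy IV 1–3. Their instrument density $h/\int h$ is bounded and has bounded support. We denote it again by $h$, which changes $\omega$ by a bounded factor. From now on, $R$ and $q$ include the factor $1\{|y|\le T\}$. Then $P(R=1)\ge c_0/2$.

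Let $g=|\gamma|\le M^2$. The covariance matrix of $Z$ has eigenvalues at least $c$, because its density is bounded. The sample covariance matrix has eigenvalues at least $c/2$, except with probability $C/n$. The least squares variance formula then gives $E|\hat\gamma-\gamma|\le Cn^{-1/2}$.

Since $|\hat\pi|\ge1/M$ and $|\beta|\le Mg$,
$$|\hat\beta-\beta|\le M|\hat\gamma-\gamma|+M^2g\,|\hat\pi-\pi| .$$
It therefore suffices to prove, for $g>0$, that
$$E|\hat\pi-\pi|\le C\omega(n^{-1/2})/g. \tag{5}$$

**Step 1: the population moment.** Define
$$a(w,z)=\int(z-\zeta)\,q(w+\zeta'\gamma)\,h(\zeta)\,d\zeta,\qquad S(t)=E[R\,a(w,Z)\arctan(x-Z't)].$$
Put $d=\pi-t$ and $Q=q(w+Z'\gamma)\,q(w+\tilde Z'\gamma)$. Exchanging $Z$ and $\tilde Z$ gives
$$S(t)=\tfrac12E\Big[Q\,(Z-\tilde Z)\big\{\arctan(v+Z'd)-\arctan(v+\tilde Z'd)\big\}\Big].$$
In particular, $S(\pi)=0$.

Choose a constant $T'$ with $P(|v|>T')\le c_0/4$, and put $Q_1=Q\,1\{|v|\le T'\}$. The function $\arctan$ is increasing, with derivative bounded below on bounded sets. For $|t|\le M$ this gives
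$$d'S(t)\ge c\,E\big[Q_1\{(Z-\tilde Z)'d\}^2\big].$$
By Jensen's inequality,
$$EQ_1=E\big[1\{|v|\le T'\}\,P(R=1\mid u,v)^2\big]\ge P(R=1,|v|\le T')^2\ge(c_0/4)^2 .$$
Also, $0\le Q_1\le1$, and $P(|(Z-\tilde Z)'d|\le s|d|)\le Cs$ for $d\neq0$. Taking $s$ to be a small constant gives $d'S(t)\ge c|d|^2$. Hence $|S(t)|\ge c|t-\pi|$.

Since $|\hat S(\hat\pi)|\le|\hat S(\pi)|$, it follows that $|\hat\pi-\pi|\le C\sup_{|t|\le M}|\hat S(t)-S(t)|$.

With $a(w_i,Z_i)$ in place of $\hat a_i$, the summands of $\hat S(t)$ are i.i.d., uniformly bounded and uniformly Lipschitz in $t$. For such a class, the expected supremum of the centred sample mean is at most $Cm^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Thus, for $i\in I_4$,
$$E|\hat\pi-\pi|\le Cn^{-1/2}+C\,E|\hat a_i-a(w_i,Z_i)|. \tag{6}$$

Given everything except $I_3$, the vector $\hat a_i$ is a mean of $m$ bounded i.i.d. vectors. At an expected cost of $Cn^{-1/2}$, we may replace it by
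$$\int(Z_i-z)\,\hat q\big(y_i+(z-Z_i)'\hat\gamma\big)\,h(z)\,dz .$$
As $Z_i$ is bounded, it is enough to treat integrals against $\chi h$, where $\chi(z)$ is one of $1,z_1,\dots,z_L$.

**Step 2: the error in $\hat\gamma$.** Let $\varepsilon=|\hat\gamma-\gamma|/g$, and define the affine map
$$A(z)=z+\gamma\,(z-Z_i)'(\hat\gamma-\gamma)/g^2 .$$
Then $y_i+(z-Z_i)'\hat\gamma=w_i+A(z)'\gamma$. We claim that, for every Borel $\psi$ with $|\psi|\le1$,
$$\Big|\int\{\psi(A(z))-\psi(z)\}\,\chi(z)h(z)\,dz\Big|\le C\omega(\varepsilon). \tag{7}$$

For $\varepsilon>1/2$, this follows from (4). Otherwise, replace $h$ by a function $h^\circ$ from the definition of $\omega$, at a cost of $C\|h-h^\circ\|_1$. Put $H=\chi h^\circ$. By a change of variables, the remaining integral is at most
$$\int|H(z)-H(A(z))\det\nabla A|\,dz .$$

We have $|\det\nabla A-1|\le\varepsilon$. The maps $A_s(z)=z+s(A(z)-z)$, $s\in[0,1]$, have Jacobians of at least $1/2$. Moreover, $|A(z)-z|\le C\varepsilon$ whenever $A_s(z)$ lies in the support of $H$. Integrating $\nabla H(A_s(z))$ over $s$ therefore bounds the last display by $C\varepsilon(\|h^\circ\|_1+\|\nabla h^\circ\|_1)$. Taking the infimum over $h^\circ$ proves (7).

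The same approximation argument for translations gives
$$\|(\chi h)(\cdot+e)-\chi h\|_1\le C\omega(|e|),\qquad e\in\mathbb R^L. \tag{8}$$

Apply (7) with $\psi(z)=\hat q(w_i+z'\gamma)$. By concavity and (4), replacing $\hat\gamma$ by $\gamma$ costs at most $C\,E\omega(\varepsilon)\le C\omega(n^{-1/2})/g$ in expectation.

**Step 3: the bias of $\hat q$.** Write $w=w_i$, which is independent of $\hat q$. Let $f_w$ and $k_w$ be the densities of the images of $h(z)dz$ and $\chi(z)h(z)dz$ under $z\mapsto w+z'\gamma$. Then $|k_w|\le Cf_w\le C/g$, and $f=Ef_w$ is the density of $y$. It remains to bound $E|\int(\hat q-q)k_w|$.

Let a bar denote Lebesgue averaging within bins. A shift of $y$ by $s$ corresponds to a shift of $z$ by $s\gamma/g^2$. Hence (8) gives
$$\|k_w-\bar k_w\|_1+\|f-\bar f\|_1\le C\omega(b/g). \tag{9}$$

For a bin $B$, define
$$p_B=\int_Bf,\qquad q_B=p_B^{-1}\int_Bqf,\qquad c_B=p_B^{-1}\int_Bk_w .$$
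Bins with $p_B=0$ can be ignored. Note that $E|c_B|\le C$, and that $\bar k_w=c_B\bar f$ on $B$. Since $\int_B(q_B-q)f=0$ and $|q_B-q|\le1$,
$$\Big|\int_B(q_B-q)k_w\Big|\le\int_B|k_w-c_Bf|\le\int_B|k_w-\bar k_w|+|c_B|\int_B|f-\bar f| .$$
Sum over bins and take expectations. By (9) and (4), the total is at most $C\omega(n^{-1/2})/g$.

**Step 4: the sampling error of $\hat q$.** The remaining term is $\sum_B(\hat q_B-q_B)p_Bc_B$, where $\hat q_B$ is the value of $\hat q$ on $B$. Only the bins that meet $[-T,T]$ contribute, and there are at most $C/b$ of them. Let $N_B$ count the observations of $I_2$ in $B$.

The empty bins contribute, in expected absolute value, at most
$$C\sum_Bp_B(1-p_B)^m\le\frac{C}{bm}\le Cn^{-1/2}.$$

Given $w$ and the counts, the variables $\hat q_B-q_B$ for nonempty bins are independent and centred, with variances at most $1/N_B$. The binomial distribution satisfies $E[1\{N_B>0\}/N_B]\le2/(mp_B)$. Also, $p_B|c_B|\le Cb/g$. The second moment of the contribution of the nonempty bins is therefore at most
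$$\frac2m\sum_Bp_B\,Ec_B^2\le\frac{Cb}{mg}\sum_BE|c_B|\le\frac C{ng}.$$

Since $g\le M^2$, both contributions are at most $C\omega(n^{-1/2})/g$ in expected absolute value. Substituting Steps 2–4 into (6) proves (5). ∎

### A.5 Proof of Proposition 4

Let $\ell_0(v)=\{\ell(v)+\ell(v+\Delta)\}/2$. Define two functions of $\theta$ as follows. For $\theta\in[0,1/2)$, set
$$s(\theta)=1,\qquad d(v,\theta)=-\frac{\Delta}{2\lambda}\,\ell'\big(v+\Delta(1-2\theta)\big).$$
Extend both to the line by requiring that they change sign when $\theta$ increases by $1/2$. Both then have period one and mean zero in $\theta$. Furthermore,
$$\int d(v,\theta)\,dv=0,\qquad|d(v,\theta)|\le\frac{\Delta e^\Delta}{2\lambda}\ell_0(v)\le\frac{\ell_0(v)}2 .$$

For $z\in[0,1]$, the substitution $r=1-2\theta$ gives
$$\lambda\int_0^1s(\theta+z/2)\,d(v,\theta)\,d\theta=-\frac\Delta2\int_0^1\operatorname{sign}(r-z)\,\ell'(v+\Delta r)\,dr=\ell(v+\Delta z)-\ell_0(v).$$
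Hence
$$\int_0^1\{1+\lambda s(\theta+z/2)\}\{\ell_0(v)+d(v,\theta)\}\,d\theta=\ell(v+\Delta z). \tag{10}$$

Enumerate the mass points of $\mu$. By Dirichlet's simultaneous approximation theorem, there are integers $n_k\ge k$ such that $n_kz$ is within $1/k$ of an integer for each of the first $k$ mass points $z$. Put $t_k=n_k+1/2$. Then $t_kz\to z/2$ modulo one at every mass point.

Define $P_k$ by $\pi=1+\Delta$, $\beta=1/(1+\Delta)$ and $q(y)=(1-p)\{1+\lambda s(t_ky)\}$. Let $(w,v)$ be independent of $Z$, with density $\phi(w)\{\ell_0(v)+d(v,t_kw)\}$, and set $u=w-\beta v$. Properties (i)–(iii) are immediate. Since $\Delta<0.57$, property (iii) gives $E[u^4+v^4]<200$, so IV 2 holds.

Given $Z=z$, put $w=y-z$ and $v=x-(1+\Delta)z$. The complete observations have sub-density
$$(1-p)\,\phi(w)\,\{1+\lambda s(t_kw+t_kz)\}\{\ell_0(v)+d(v,t_kw)\}. \tag{11}$$
The variable $t_kw$ modulo one has a density bounded uniformly in $k$. Replacing $t_kz$ by $z/2$ therefore changes (11) by $o(1)$ in $L^1$.

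We now use Fejér's lemma. If $\psi$ is integrable and $G$ is bounded with period one, then
$$\int\psi(w)G(tw)\,dw\to\int\psi(w)\,dw\int_0^1G(\theta)\,d\theta\qquad\text{as }t\to\infty.$$
Combine this with (10) and dominated convergence. The integral of (11) over any Borel set of $(y,x)$ converges to that of $(1-p)\phi(y-z)\ell(x-z)$. Likewise, the sub-density $\phi(y-z)\{1-q(y)\}$ of the incomplete observations converges setwise to $p\,\phi(y-z)$.

Integrating over $z$, the law of one observed data point under $P_k$ converges setwise to its law under $P_0$. In particular, $P_k(R=0)\to p<\bar p$. After discarding finitely many $k$, all the $P_k$ belong to $\mathcal P(\mu)$.

Finally, the likelihood ratios of one observation with respect to $P_0$ are bounded by $\max(3e^\Delta,1/p)$. For fixed $n$, the likelihood ratios of the sample are thus uniformly bounded. Expectations converge for indicators of product sets, and linear combinations of these indicators are dense in $L^1(P_0^n)$. This proves (iv). ∎
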